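\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\domain}{\mathcal{Q}}
\newcommand{\area}{\mathcal{A}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\words}{\mathcal{C}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vd}{\operatorname{vd}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vmax}{v_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\WDD}{W^{\mathrm{DD}}}
\newcommand{\WDI}{W^{\mathrm{DI}}}
\newcommand{\WoptDD}{W_{\mathrm{opt}}^{\mathrm{DD}}}
\newcommand{\WoptDI}{W_{\mathrm{opt}}^{\mathrm{DI}}}

\title{On Coverage in Mobile Robotic Networks with Arbitrary Headings}
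\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $m$ robots with motion constraints can reach a uniformly random point of a square in expected time of order $m^{-1/3}$. The known algorithms achieve this by prescribing both where the robots wait and where they point. We ask what can be guaranteed by prescribing the positions alone, when each request goes to the robot that can arrive first and the headings are the worst possible for the chosen positions. For differential drive robots, we prove that the best guarantee is $m^{-2/7+o(1)}$. Independent uniform positions attain this exponent, whereas the honeycomb guarantees only $\Theta(m^{-1/4})$. For double integrator robots moving at a fixed positive speed, we prove that the worst-case cost of every placement is $m^{-o(1)}$. The upper bound rests on an incidence theorem of Cohen, Pohoata and Zakharov. The lower bounds rest on a new quantitative form of Nikodym's construction: for every $\eps>0$, a subset of a square of area at least $c_\eps\delta^\eps$ such that every point of the square lies on a line whose $\delta$-neighborhood meets the subset in area only $O_\eps(\delta^{3/2})$.
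\end{abstract}

\section{Introduction}
Coverage algorithms tell the members of a robotic network where to wait for work. When service requests are rare and the robots are omni-directional, positions are all that matters: the optimal ones solve the $m$-median problem, and the expected waiting time is of order $m^{-1/2}$ \cite{BvR,Zemel}. A robot with wheels or inertia, however, responds much faster along its heading than across it. Savla and Frazzoli \cite{SF} showed that the optimal cost for differential drive (DD) and double integrator (DI) robots is of order $m^{-1/3}$; see \cite{ESFB} for Dubins vehicles and \cite{survey} for a survey. Their algorithm for sparse DD networks leaves the headings arbitrary. Their algorithms for dense networks coordinate the headings, by fanning out co-located DD robots or by sending DI robots along a common path.

This leads to a simple question. How well can a dense network do if its headings are left arbitrary? A heading may be whatever remains from a parking maneuver, or it may be reserved for another task, such as aiming a sensor. One would then like a placement that performs well for \emph{every} assignment of headings. Adversarial targets have been considered for vehicles with motion constraints \cite{AGK}, but we know of no work on adversarial headings. The results of \cite{SF} place the best such guarantee between order $m^{-1/3}$ and a constant.

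The question is one of incidence geometry, because the points that a robot can reach in a short time $t$ form roughly a $t\times t^2$ tube. Nikodym \cite{Nikodym} found a subset of full measure of the square, each point of which lies on a line that meets the subset nowhere else; quantitative aspects of such sets are studied in \cite{DGO,Altaf}. The closest work to ours concerns a discrete counterpart, the minimal distance problem. It asks how many points can be placed in the unit square, with a line through each, so that every line stays at distance $\delta$ from the other points. Cohen, Pohoata and Zakharov \cite{CPZ} proved the upper bound $\delta^{-3/2-o(1)}$. After constructions by Logunov and Zakharov \cite{LZ} and by Hunter, Pohoata, Verstra\"ete and Zhang \cite{HPVZ}, Pohoata \cite{Pohoata} used number fields to show that the exponent $3/2$ is sharp. This does not settle our question, for two reasons. The $\delta$-neighborhood of an extremal configuration has area only $\delta^{1/2+o(1)}$, so a uniform request rarely falls in it. Also, the lines pass through specially chosen points, while our robots may be anywhere.

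This paper makes three contributions. First, we construct sets of area $\delta^\eps$, up to a constant, that are avoided at resolution $\delta$ by a quadratic cusp issuing from any prescribed point of the square (Theorem~\ref{thm:nikodym}). This overcomes both obstacles while keeping the exponent $3/2$. Second, we deduce that no placement guarantees a cost below $m^{-2/7-o(1)}$ for DD robots, or below $m^{-o(1)}$ for DI robots moving at a fixed positive speed (Theorem~\ref{thm:lower}). Third, we show that a random placement of DD robots attains the exponent $2/7$, while the honeycomb attains only $1/4$ (Theorems~\ref{thm:HS} and~\ref{thm:RS}). The only substantial result that these theorems use without proof is the bound of \cite{CPZ}.

\section{Problem Formulation and Preliminary Concepts}
We begin with the robot models and the cost, and then describe the reconfiguration that our results imply.

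\subsection*{Problem Formulation}
The models are those of \cite{SF}. The environment is a closed square $\domain\subset\real^2$ of area $\area$, which the robots are allowed to leave while traveling. A DD robot has a position $(x,y)$ and a heading $\theta$, and obeys
\[
(\dot x,\dot y)=\frac{w_l+w_r}{2}(\cos\theta,\sin\theta),\qquad
\dot\theta=\frac{w_r-w_l}{2\rho},\qquad |w_l|,|w_r|\le\wmax .
\]
A DI robot is a point whose acceleration is bounded in norm by $\umax$ and whose speed is bounded by $\vmax$. We assume that the DI robots are cruising at a fixed speed $v_0\in(0,\vmax]$ when a request appears. The heading of a DI robot is the direction of its velocity. In both models, the \emph{axis} of a robot is the line through its position in the direction of its heading.

Let $\tau(z,\theta;q)$ be the minimum time needed to reach the point $q$ from position $z$ and heading $\theta$, with no terminal constraint. For a placement $p=(p_1,\dots,p_m)\in\domain^m$ and headings $\theta=(\theta_1,\dots,\theta_m)$, the \emph{coverage cost} is
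\[
T(p,\theta)=\int_\domain\min_{i}\tau(p_i,\theta_i;q)\,d\varphi(q),
\]
where $\varphi$ is the uniform probability measure on $\domain$ unless stated otherwise. This is the expected wait of a request that finds all the robots free, as happens in the light-load limit, and that is assigned in the best possible way. If $V_t$ is the set of points of $\domain$ that no robot can reach within time $t$, then
\begin{equation}\label{eq:layer}
T(p,\theta)=\int_0^\infty\varphi(V_t)\,dt .
\end{equation}
The \emph{guaranteed cost} of a placement and its optimal value are
\[
W(p)=\sup_\theta T(p,\theta),\qquad W_{\mathrm{opt}}(m)=\inf_{p\in\domain^m}W(p).
\]
Thus the headings may depend on the placement, but not on the request. Superscripts DD and DI indicate the model.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\area$, on the parameters of the robots and on an exponent $\eps$, but not on $m$ or on the placement.

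\subsection*{Reconfiguration from Order to Disorder}
Let $\mathcal H_m^*$ be the least possible mean distance from a uniform point of $\domain$ to the nearest of $m$ points. The Median Stationing (MS) algorithm of \cite{SF} uses a minimizer $p^{\mathrm{MS}}$. A DD robot can turn on the spot through at most $\pi/2$ and then drive forward or backward to its target, so
\begin{equation}\label{eq:turn}
\|q-z\|\le\wmax\,\tau(z,\theta;q)\le\|q-z\|+\pi\rho/2 .
\end{equation}
Hence $\mathcal H_m^*\le\wmax\WoptDD(m)\le\wmax\WDD(p^{\mathrm{MS}})\le\mathcal H_m^*+\pi\rho/2$. Since $\mathcal H_m^*$ is of order $\sqrt{\area/m}$, the MS algorithm is asymptotically optimal as $m/\area\to0$, whatever the headings, as observed in \cite{SF}. For large $m$, the value $\mathcal H_m^*$ is in turn attained asymptotically by a honeycomb placement $p^{\mathrm{HS}}$ \cite{Zemel}.

Dense networks behave differently. Let $p^{\mathrm{RS}}$ consist of $m$ independent uniform points. We shall prove that, as $m\to\infty$ with $\area$ fixed,
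\[
\WoptDD(m)=m^{-2/7+o(1)},\qquad
\E\,\WDD(p^{\mathrm{RS}})=m^{-2/7+o(1)},\qquad
\WDD(p^{\mathrm{HS}})=\Theta(m^{-1/4}).
\]
A growing network that does not control its headings must therefore abandon the honeycomb, and complete disorder is an optimal replacement at the level of exponents. This is an endogenous reconfiguration in the sense of \cite{SF}.

\section{Lower Bounds}
To prove a lower bound that holds for all placements, we fix a large set of requests in advance and point each robot so that it reaches very little of that set. We construct the set first and then bring in the dynamics.

\subsection*{A Quantitative Nikodym Problem}
The set is built from \emph{bricks}, which are parallelograms of length about $r$ and width about $r^2$. We need nearly $r^{-3}$ of them, arranged so that a line running along one brick misses all the others. The abscissa and the slope of a brick will be written with the same digits in two different orders. The product of a slope and a displacement then displays inner products of digit vectors at certain places, and Behrend's device of confining the digit vectors to a sphere \cite{Behrend} keeps these from vanishing. Separating a line from other points by a definite quadratic form is also the mechanism of \cite{Pohoata}, which builds on \cite{HPVZ}. The new feature here is that the digits are grouped into many levels that are tested one after another. This leaves almost all digits of the abscissa free.

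Fix an integer $d\ge10$, and put $n=d^2$ and $K=2n+d$. Let $H$ be a large integer, and put
\[
M=\lfloor H/\log H\rfloor,\qquad r=H^{-(d+1)n}=H^{-d(K+d)/2}.
\]
Up to the end of Lemma~\ref{lem:maps}, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $H\to\infty$ with $d$ fixed, uniformly in all other variables.

The digits are indexed by $I=\{0,\dots,n-1\}\times\{1,\dots,d-2\}$. An index $\mu=(i,h)$ has a \emph{level} $|\mu|$, a place $\alpha(\mu)$ in the abscissa and a place $\beta(\mu)$ in the slope:
\[
|\mu|=2i+h,\qquad \alpha(\mu)=di+h,\qquad \beta(\mu)=d(i+h)-h .
\]
The levels lie in $\{1,\dots,K\}$, and each level has at most $d$ indices. The map $\alpha$ is injective with values in $\{1,\dots,dn\}$. Moreover,
\begin{equation}\label{eq:places}
\beta(\mu)\ge\alpha(\mu)\ge\tfrac d2\,(|\mu|-d)+1 .
\end{equation}

\begin{lemma}[Places of the products of digits]\label{lem:places}
Let $|\mu|,|\nu|\ge k$, and put $e=\alpha(\mu)+\beta(\nu)-dk$. Then either $e\le-3$ or $e\ge|\mu|+|\nu|-2k$. Furthermore, $e=0$ if and only if $\mu=\nu$ and $|\mu|=k$.
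\end{lemma}
\begin{proof}
Write $\mu=(i,h)$, $\nu=(i',h')$ and $N=i+i'+h'$. Then
\[
\alpha(\mu)+\beta(\nu)=dN+h-h',\qquad |\mu|+|\nu|=2N+h-h'.
\]
If $N<k$, then $e\le-d+(d-3)=-3$. If $N\ge k$, then
\[
e=(d-2)(N-k)+(|\mu|+|\nu|-2k)
\]
is a sum of two nonnegative terms. If both vanish, then $N=|\mu|=|\nu|=k$, so $h=h'$ and $i=i'$. Conversely, $\alpha(\mu)+\beta(\mu)=d|\mu|$.
\end{proof}

A \emph{word} is a vector $a\in\{0,\dots,M-1\}^I$, and $a^{(k)}$ is its restriction to level $k$. For $1\le k\le K+1$ define
\[
x(a)=\sum_\mu a_\mu H^{-\alpha(\mu)},\qquad
s_k(a)=\sum_{|\nu|<k}a_\nu H^{-\beta(\nu)},\qquad
f_k(a)=\sum_{|\mu|>|\nu|\ge k}a_\mu a_\nu H^{-\alpha(\mu)-\beta(\nu)},
\]
and put $s=s_{K+1}$ and $f=f_1$. All these numbers are nonnegative and $o(1)$. For $y\in\real$ and $1\le k\le K$, let
\[
[y]_k=\dist(H^{dk}y,\;H^3\mathbb Z).
\]
This function of $y$ is even and subadditive, and $[y]_k\le H^{dk}|y|$.

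Classify the words by recording, for each $k\le K$, the integer $\|a^{(k)}\|^2$ and the interval of length $1/10$ in which $H^{dk}f_k(a)$ lies modulo $H^3$. For large $H$, there are at most $(dM^2\cdot10H^3)^K\le H^{5K}$ classes. Let $\words$ be a largest class. Then
\begin{equation}\label{eq:class}
\|a^{(k)}\|=\|b^{(k)}\|\quad\text{and}\quad[f_k(b)-f_k(a)]_k\le\tfrac1{10}
\qquad(a,b\in\words,\ 1\le k\le K).
\end{equation}
The heights of the bricks will be taken from
\[
Y=\Big\{\sum_{k=1}^K y_kH^{3-dk}\;:\;y_k\in\{0,\dots,H^{d-4}-1\}\Big\}.
\]
This set has $H^{(d-4)K}$ elements, at mutual distances at least $H^{3-dK}$. After multiplication by $H^{dk}$, the first $k$ terms of such a sum are multiples of $H^3$ and the others add up to $O(1/H)$. Hence
\begin{equation}\label{eq:Y}
[y]_k=o(1)\qquad(y\in Y,\ 1\le k\le K).
\end{equation}
Also $y=o(1)$ for $y\in Y$. For large $H$ we have
\begin{equation}\label{eq:count}
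|\words|\,|Y|\ge M^{(d-2)n}H^{(d-9)K}\ge H^{(3d-20)n}=r^{-3+23/(d+1)} .
\end{equation}

For $1\le j\le K+1$, put
\[
E_j(a,b)=f(b)-f(a)-s_j(a)\,\big(x(b)-x(a)\big).
\]
This is the height of $(x(b),f(b))$ above the line of slope $s_j(a)$ through $(x(a),f(a))$.

\begin{lemma}[The test at level $k$]\label{lem:test}
Let $H$ be large, let $1\le k\le K$, and let $a,b\in\words$ agree at all levels below $k$.
\begin{enumerate}
\item[(i)] $[E_k(a,b)]_k\le1/10$.
\item[(ii)] If $a^{(k)}\ne b^{(k)}$ and $j>k$, then $[E_j(a,b)]_k\ge1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=b-a$, which vanishes at the levels below $k$. The terms of $f(b)-f(a)$ with $|\nu|<k$ add up to
\[
\sum_{|\nu|<k\le|\mu|}\Delta_\mu a_\nu H^{-\alpha(\mu)-\beta(\nu)}=s_k(a)\,\big(x(b)-x(a)\big).
\]
Hence $E_k(a,b)=f_k(b)-f_k(a)$, and (i) follows from \eqref{eq:class}.

For (ii), subtract $(s_j(a)-s_k(a))(x(b)-x(a))$ from this identity to get
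\[
H^{dk}E_j(a,b)=\sum_{|\mu|,|\nu|\ge k}c_{\mu\nu}H^{-e(\mu,\nu)},\qquad
c_{\mu\nu}=(b_\mu b_\nu-a_\mu a_\nu)\mathbf 1_{|\mu|>|\nu|}-\Delta_\mu a_\nu\mathbf 1_{|\nu|<j},
\]
where $e(\mu,\nu)$ is as in Lemma~\ref{lem:places}. The coefficients are integers of size $O(M^2)$. If $|\mu|=k$, then $|c_{\mu\nu}|\le M|\Delta_\mu|$. If $|\nu|=k<|\mu|$, then $c_{\mu\nu}=b_\mu\Delta_\nu$. By Lemma~\ref{lem:places}, the $O(1)$ terms of the sum are of four kinds.
\begin{itemize}
\item The terms with $e\le-3$ are multiples of $H^3$.
\item The terms with $e=0$ add up to $-\langle a^{(k)},\Delta^{(k)}\rangle$. This equals $\frac12\|\Delta^{(k)}\|^2$, because $\|a^{(k)}\|=\|b^{(k)}\|$.
\item The remaining terms with $\min\{|\mu|,|\nu|\}=k$ have $e\ge1$, and contribute $O(\|\Delta^{(k)}\|M/H)$.
\item All other terms have $e\ge2$, and contribute $O(M^2/H^2)$.
\end{itemize}
Since $M=o(H)$ and $1\le\|\Delta^{(k)}\|^2\le dM^2=o(H^3)$, we conclude that
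$[E_j(a,b)]_k=(\frac12+o(1))\|\Delta^{(k)}\|^2\ge\frac13$.
\end{proof}

For $(a,y)\in\words\times Y$ and $\kappa>0$, define the brick
\[
B_{a,y}(\kappa)=\big\{\big(x(a)+\xi,\;f(a)+y+s(a)\xi+\eta\big)\;:\;|\xi|\le\kappa r,\ |\eta|\le\kappa r^2\big\}.
\]

\begin{lemma}[Lines that miss the bricks]\label{lem:bricks}
The following hold for large $H$.
\begin{enumerate}
\item[(i)] A line that meets $B_{a,y}(10)$ and has slope within $10r$ of $s(a)$ misses $B_{b,y'}(2)$ for all $(b,y')\ne(a,y)$.
\item[(ii)] Every point outside all the bricks $B_{b,y'}(2)$ lies on a line that misses all of them and that is vertical or has nonnegative slope.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a point $z=(x(a)+\xi,\,f(a)+\zeta+s(a)\xi)$ with $a\in\words$, $|\xi|\le10r$ and $\zeta\in\real$. Let $j$ be the least $k\le K$ with $[\zeta]_k>1/5$, and let $j=K+1$ if there is none. Take a line through $z$ of slope $s_j(a)+\omega$, where $|\omega|\le10r$. Suppose that it meets $B_{b,y'}(2)$, at the point with coordinates $(\xi',\eta')$. We claim that $j=K+1$ and $b=a$.

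The equation of the line gives
\begin{equation}\label{eq:meet}
\zeta-y'=E_j(a,b)+\eta'+\big(s(b)-s_j(a)\big)\xi'-\big(s(a)-s_j(a)\big)\xi-\omega\big(x(b)-x(a)+\xi'-\xi\big).
\end{equation}
Suppose that $k\le\min\{j,K\}$ and that $a$ and $b$ agree below level $k$. The three differences $s(b)-s_j(a)$, $s(a)-s_j(a)$ and $x(b)-x(a)$ then involve only digits of level at least $k$. By \eqref{eq:places}, they are $o(H^{-d(k-d)/2})$. We also have
\[
rH^{-d(k-d)/2}\le H^{-dk}\qquad\text{and}\qquad r^2=o(H^{-dK}).
\]
So all the terms after $E_j(a,b)$ in \eqref{eq:meet} are $o(H^{-dk})$. With \eqref{eq:Y}, this gives
\begin{equation}\label{eq:read}
[\zeta]_k=[E_j(a,b)]_k+o(1).
\end{equation}
If $a$ and $b$ first differ at a level $k<j$, then \eqref{eq:read} and Lemma~\ref{lem:test}(ii) give $[\zeta]_k>1/5$, contrary to the choice of $j$. Hence they agree below level $j$. If $j\le K$, then \eqref{eq:read} with $k=j$ and Lemma~\ref{lem:test}(i) give $[\zeta]_j<1/5$, again contrary to the choice of $j$. This proves the claim.

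For (i), take $z$ to be a point of the line in $B_{a,y}(10)$. Then $\zeta=y+O(r^2)$, so $j=K+1$ by \eqref{eq:Y}, and the claim applies to the given line. If the line meets $B_{b,y'}(2)$, then $b=a$, and \eqref{eq:meet} gives $y-y'=O(r^2)=o(H^{-dK})$. Thus $y=y'$.

For (ii), if the abscissa of the point is farther than $2r$ from every $x(a)$ with $a\in\words$, take the vertical line. Otherwise write the point as $z$ above with $|\xi|\le2r$, and take $\omega=0$. If this line met $B_{b,y'}(2)$, then the claim and \eqref{eq:meet} would give $b=a$ and $|\zeta-y'|\le2r^2$. This would put $z$ in $B_{a,y'}(2)$, which is excluded.
\end{proof}

We next iterate this arrangement inside its own bricks. Logunov and Zakharov \cite{LZ} used the same rescaling maps to amplify point--line configurations. The iteration needs bounded slopes, so we first remove the vertical lines by a shear. Let $\Omega=[-1,1]^2$.

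\begin{lemma}[A family of affine maps]\label{lem:maps}
For every $\eps>0$ there are $r,\gamma\in(0,1)$ and a finite family $\Psi$ of at least $r^{-3+\eps}$ maps
\[
\psi(\xi,\eta)=z_\psi+(r\xi,\;\sigma_\psi r\xi+r^2\eta),\qquad |\sigma_\psi|+r\le1,\qquad\psi(\Omega)\subset\Omega,
\]
with the following properties.
\begin{enumerate}
\item[(i)] A line that meets $\psi(3\Omega)$ and has slope within $r$ of $\sigma_\psi$ is at distance at least $\gamma$ from $\psi'(\Omega)$ for all $\psi'\ne\psi$.
\item[(ii)] Every point of $3\Omega\setminus\bigcup_\psi\psi(3\Omega)$ lies on a line with slope in $[-1,1]$ that is at distance at least $\gamma$ from every $\psi(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $d\ge10$ with $23/(d+1)\le\eps$. The shear $S(x,y)=(x+y,y)$ takes slope $\sigma>-1$ to slope $\sigma/(1+\sigma)$, and takes vertical lines to slope $1$. To each $(a,y)\in\words\times Y$ attach the map $\psi$ with
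\[
z_\psi=S\big(x(a),f(a)+y\big),\qquad\sigma_\psi=\frac{s(a)}{1+s(a)} .
\]
Both quantities are $o(1)$, so $|\sigma_\psi|+r\le1$ and $\psi(\Omega)\subset\Omega$ for large $H$. The number of maps is bounded below in \eqref{eq:count}.

The point with coordinates $(r\xi,r^2\eta)$ in the brick of $(a,y)$ is sent by $S$ to
\[
\psi\Big((1+s(a))\xi+r\eta,\ \frac{\eta}{1+s(a)}\Big).
\]
The linear map in the argument tends to the identity as $H\to\infty$. Therefore, for large $H$,
\[
\psi(\Omega)\subset S(B_{a,y}(2))\subset\operatorname{int}\psi(3\Omega),\qquad
\psi(3\Omega)\subset S(B_{a,y}(10)).
\]
Also, a line with slope within $r$ of $\sigma_\psi$ is the image of a line with slope within $10r$ of $s(a)$. Fix such an $H$.

By Lemma~\ref{lem:bricks}(i), each line in (i) misses the other sets $\psi'(\Omega)$. These lines form a compact family, so the distances have a positive lower bound. By Lemma~\ref{lem:bricks}(ii), each point of the compact set $3\Omega\setminus\bigcup_\psi\operatorname{int}\psi(3\Omega)$ lies on a line with slope in $[0,1]$ at positive distance from all the $\psi(\Omega)$. The parallel lines through nearby points keep at least half of that distance. A finite subcover now gives a uniform bound in (ii).
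\end{proof}

\begin{theorem}[Large sets avoided by quadratic cusps]\label{thm:nikodym}
For every $\eps>0$ there is $c_0>0$ with the following property. For every $\delta\in(0,1]$ there is a compact set $Z\subset\Omega$ with $\Area(Z)\ge c_0\delta^\eps$ such that every $z\in3\Omega$ lies on a line $\ell$ satisfying
\begin{equation}\label{eq:cusp}
\dist(q,\ell)\ge c_0\big(\|q-z\|^2-\delta\big)\qquad\text{for all }q\in Z .
\end{equation}
In particular, the $\delta$-neighborhood of $\ell$ meets $Z$ in area $O_\eps(\delta^{3/2})$.
\end{theorem}
\begin{proof}
Take $\Psi$ from Lemma~\ref{lem:maps}, and define $Z_0=\Omega$ and $Z_{N+1}=\bigcup_\psi\psi(Z_N)$. The union is disjoint by Lemma~\ref{lem:maps}(i), and each $\psi$ has determinant $r^3$. Hence $\Area(Z_N)\ge r^{\eps N}$.

Write $\vd(q,\ell)$ for the vertical distance from $q=(q_1,q_2)$ to a nonvertical line $\ell$. We show by induction on $N$ that every $z=(z_1,z_2)\in3\Omega$ lies on a line $\ell$ with slope in $[-1,1]$ such that
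\begin{equation}\label{eq:induct}
\vd(q,\ell)\ge\gamma\Big(\frac{(q_1-z_1)^2}{16}-r^{2N}\Big)\qquad(q\in Z_N).
\end{equation}
Since $|q_1-z_1|\le4$, the right side is always less than $\gamma$, and it is nonpositive for $N=0$.

Let $N\ge1$. If $z$ lies in no $\psi(3\Omega)$, the line from Lemma~\ref{lem:maps}(ii) works. Otherwise $z=\psi(z')$ for some $\psi$ and some $z'\in3\Omega$. Let $\ell'$ be the line for $z'$ and $N-1$, and put $\ell=\psi(\ell')$. Its slope is within $r$ of $\sigma_\psi$, and so lies in $[-1,1]$. The map $\psi$ multiplies differences of abscissas by $r$ and vertical distances by $r^2$. Thus \eqref{eq:induct} holds on $\psi(Z_{N-1})$. On the rest of $Z_N$ it holds by Lemma~\ref{lem:maps}(i). This completes the induction.

We have $|q_2-z_2|\le|q_1-z_1|+\vd(q,\ell)$ and $\vd(q,\ell)\le8$. So \eqref{eq:induct} gives
\[
\|q-z\|^2\le3(q_1-z_1)^2+2\vd(q,\ell)^2\le48r^{2N}+(48/\gamma+16)\vd(q,\ell).
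\]
Also $\vd(q,\ell)\le\sqrt2\dist(q,\ell)$. Take the least $N$ with $48r^{2N}\le\delta$, and put $Z=Z_N$. Then \eqref{eq:cusp} holds with a constant that depends only on $\gamma$, and $\Area(Z)\ge(r^2\delta/48)^{\eps/2}\ge c_0\delta^\eps$ for a suitable $c_0$. Finally, \eqref{eq:cusp} shows that the points of $Z$ within $\delta$ of $\ell$ lie within $O_\eps(\sqrt\delta)$ of $z$.
\end{proof}

\subsection*{Reachable Sets and the Guaranteed Cost}
Let $\reach_t(z,\theta)=\{q\in\real^2:\tau(z,\theta;q)\le t\}$. We need the following standard estimates on the shape of this set; its area is estimated in \cite{SF}.

\begin{lemma}[Shape of the reachable sets]\label{lem:reach}
Let $\ell$ be the axis of a robot with position $z$ and heading $\theta$.
\begin{enumerate}
\item[(i)] For a DD robot, put $L=\wmax t$. Every $q\in\reach_t(z,\theta)$ satisfies $\|q-z\|\le L$ and $\dist(q,\ell)\le L^2/(2\rho)$.
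\item[(ii)] For a DD robot with $0<L\le\rho$, the set $\reach_t(z,\theta)$ contains the rectangle centered at $z$ with half-length $L/4$ along $\ell$ and half-width $L^2/(20\rho)$.
\item[(iii)] For a DI robot with initial speed $v_0$ and $t\le v_0/\umax$, every $q\in\reach_t(z,\theta)$ satisfies $\|q-z\|\le2v_0t$ and $\dist(q,\ell)\le2\umax\|q-z\|^2/v_0^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z$ at the origin with the heading along the positive $x$-axis. A DD robot has speed at most $\wmax$, and its heading at time $t'$ has absolute value at most $\wmax t'/\rho$. Integration gives (i).

For (ii), let $(x,y)$ lie in the rectangle. Drive along the axis to $(x-L/4,0)$, turn on the spot through an angle of at most $4|y|/L$, and drive straight to $(x,y)$. The time taken, multiplied by $\wmax$, is at most
\[
\Big(|x|+\frac L4\Big)+\frac{4\rho|y|}{L}+\Big(\frac L4+|y|\Big)\le\frac{3L}4+\frac L5+\frac L{20}=L .
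\]

For (iii), the position $q$ at time $t'\le t$ is within $\umax t'^2/2\le v_0t'/2$ of $(v_0t',0)$. Hence $v_0t'/2\le\|q\|\le2v_0t'$ and $\dist(q,\ell)\le\umax t'^2/2\le2\umax\|q\|^2/v_0^2$.
\end{proof}

We can now bound the guaranteed cost of an arbitrary placement.

\begin{theorem}[Lower bounds on the guaranteed cost]\label{thm:lower}
Let the requests be uniform in $\domain$, and let the DI robots have a fixed cruising speed $v_0>0$. For every $\eps>0$ there is $c>0$ such that, for all $m\ge1$ and all $p\in\domain^m$,
\[
\WDD(p)\ge c\,m^{-2/7-\eps}\qquad\text{and}\qquad\WDI(p)\ge c\,m^{-\eps}.
\]
\end{theorem}
\begin{proof}
Fix $\eps\in(0,1)$ and take $c_0$ from Theorem~\ref{thm:nikodym}. Call $\lambda>0$ admissible if $\sqrt\area/(6\lambda)$ is an integer. Given an admissible $\lambda$ and $\delta\in(0,1]$, divide $\domain$ into squares of side $6\lambda$. Regard each as a copy of $3\Omega$ scaled by $\lambda$, and place in it the corresponding copy of $Z$. The union $U$ of these copies satisfies $\varphi(U)\ge c_0\delta^\eps/36$.

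Assign each robot to a square that contains it, and let its axis $\ell_i$ be the line provided by Theorem~\ref{thm:nikodym}. The copies of $Z$ in the other squares are at distance at least $2\lambda$ from the robot. Therefore \eqref{eq:cusp} gives
\begin{equation}\label{eq:scaled}
\|q-p_i\|^2\le\delta\lambda^2+\frac{\lambda}{c_0}\dist(q,\ell_i)
\qquad\text{whenever }q\in U\text{ and }\|q-p_i\|\le\lambda .
\end{equation}
If the robots together reach at most half of $U$ within time $t$, then
\begin{equation}\label{eq:half}
T(p,\theta)\ge t\,\varphi(U)/2\ge c\,t\,\delta^\eps .
\end{equation}

For DD robots, take $\lambda\le\rho$, $\delta=\lambda/\rho$ and $t=\lambda/\wmax$. By Lemma~\ref{lem:reach}(i), a point $q\in U$ reached by robot $i$ has $\|q-p_i\|\le\lambda$ and $\dist(q,\ell_i)\le\delta\lambda/2$. By \eqref{eq:scaled}, it has $\|q-p_i\|\le C\lambda\sqrt\delta$. So each robot reaches a part of $U$ of area at most $C\lambda^2\delta^{3/2}\le C\lambda^{7/2}$, while $\Area(U)\ge c\lambda^\eps$. Thus \eqref{eq:half} applies once $m\lambda^{7/2-\eps}$ is below a suitable constant. Consecutive admissible values differ by a factor of at most $2$, so we can arrange this with $\lambda\ge c\,m^{-1/(7/2-\eps)}$. We obtain
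\[
\WDD(p)\ge c\,m^{-(1+\eps)/(7/2-\eps)} .
\]

For DI robots, fix an admissible $\lambda\le\min\{1,c_0/4\}\,v_0^2/\umax$, independent of $m$, and take $t=\lambda/(2v_0)$. By Lemma~\ref{lem:reach}(iii) and \eqref{eq:scaled}, a point $q\in U$ reached by robot $i$ satisfies
\[
\|q-p_i\|^2\le\delta\lambda^2+\tfrac12\|q-p_i\|^2 .
\]
So each robot reaches a part of $U$ of area at most $2\pi\delta\lambda^2$. Thus \eqref{eq:half} applies when $\delta$ is a small constant multiple of $m^{-1/(1-\eps)}$, and
\[
\WDI(p)\ge c\,m^{-\eps/(1-\eps)} .
\]
Since $\eps$ is arbitrary, both assertions follow.
\end{proof}

\begin{remark}
A DI robot can reach any point of $\domain$ in bounded time, by braking first. Hence Theorem~\ref{thm:lower} gives $\WoptDI(m)=m^{-o(1)}$. By comparison, DI robots at rest on a grid have cost $O(m^{-1/4})$, and suitably coordinated moving robots have cost $O(m^{-1/3})$ \cite{SF}. Motion in uncontrolled directions can therefore be far worse than standing still. The lower bound also holds for Dubins vehicles, whose paths are DI paths of constant speed. It concerns the state of the network at the instant of the request, and we do not claim that the bad headings persist as the robots move.
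\end{remark}

\section{Algorithms and their Analyses}
We now analyze two placements of DD robots. In both, a request is assigned to the robot that can reach it first, and that robot returns to its station afterwards with any heading.

\subsection*{The Honeycomb Stationing (HS) Algorithm}
Station the robots in $\domain$ at $m$ points of a triangular lattice of spacing $\Theta(m^{-1/2})$, in such a way that every point of $\domain$ is within $O(m^{-1/2})$ of a robot. Call this placement $p^{\mathrm{HS}}$.

\begin{theorem}[Analysis of the HS algorithm]\label{thm:HS}
For uniform requests, $\WDD(p^{\mathrm{HS}})=\Theta(m^{-1/4})$ as $m\to\infty$.
\end{theorem}
\begin{proof}
For $L=\wmax t\le\rho$, Lemma~\ref{lem:reach}(ii) shows that a robot reaches the disc of radius $L^2/(20\rho)$ about its station within time $t$, whatever its heading. These discs cover $\domain$ for some $t=O(m^{-1/4})$, which gives the upper bound.

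The stations lie on $k=O(\sqrt m)$ parallel lines. Point every robot along its line. By Lemma~\ref{lem:reach}(i), the part of $\domain$ reached within time $t$ has area at most $k\sqrt{2\area}\,L^2/\rho$. This is at most $\area/2$ for some $t\ge c\,m^{-1/4}$, and the cost is then at least $t/2$.
\end{proof}

\begin{remark}
The same proof applies to a square grid. The positions used by the Median Clustering algorithm of \cite{SF} give a still weaker guarantee. That algorithm has $\Theta(m^{2/3})$ distinct stations, and all the robots at one station may have the same heading. Theorem~\ref{thm:lower}, applied to the stations, bounds the guaranteed cost below by $m^{-4/21-o(1)}$.
\end{remark}

The honeycomb suffers from having its robots in rows. The next algorithm has no such structure.

\subsection*{The Random Stationing (RS) Algorithm}
Draw the $m$ stations independently from the distribution $\varphi$ of the requests. Call this placement $p^{\mathrm{RS}}$. For instance, the robots may wait at the locations of $m$ earlier requests, so no knowledge of $\varphi$ is needed. The analysis uses the following result.

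\begin{lemma}[Cohen, Pohoata and Zakharov {\cite[Theorem 1.1]{CPZ}}]\label{lem:CPZ}
For every $\eps>0$ there is $\delta_0>0$ such that the following holds for $0<\delta<\delta_0$. If $z_1,\dots,z_N\in[0,1]^2$, if $\ell_j$ is a line through $z_j$, and if $\dist(z_k,\ell_j)>\delta$ for all $j\ne k$, then $N<\delta^{-3/2-\eps}$.
\end{lemma}

By decreasing $\delta$ if necessary, one obtains $N\le C\delta^{-3/2-\eps}$ for all $\delta\in(0,1]$.

\begin{theorem}[Analysis of the RS algorithm]\label{thm:RS}
For every $\eps>0$ there is $C>0$ such that, for all $m\ge1$ and every Borel probability distribution $\varphi$ of requests on $\domain$,
\[
\E\,\WDD(p^{\mathrm{RS}})\le C\,m^{-2/7+\eps}.
\]
\end{theorem}
\begin{proof}
The headings are chosen after the stations have been drawn, and there are too many choices for a direct union bound. We show instead that every large unreached set is witnessed by a short list of grid points. This pattern of argument is familiar from $\eps$-nets \cite{HW}, and the leave-one-out step is in the style of Clarkson's sampling lemma \cite{Clarkson}.

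Choose the unit of time so that $\wmax=1$. Let $0<t\le t_0:=\min\{\rho,\sqrt\area\}$, and put $h=t^2/(40\rho)$. Let $R(z,\vartheta)$ be the closed rectangle centered at $z$ with half-length $t/8$ in direction $\vartheta$ and half-width $h$. By Lemma~\ref{lem:reach}(ii),
\begin{equation}\label{eq:margin}
\text{every point within distance $h$ of $R(z,\vartheta)$ belongs to $\reach_t(z,\vartheta)$.}
\end{equation}
Say that a finite set $F$ \emph{blocks} $z$ if $R(z,\vartheta)$ meets $F$ for every $\vartheta$.

\emph{Step 1: few points of a list are unblocked.} In a finite list $z_0,z_1,\dots$ of points of $\domain$, call an index $j$ \emph{exposed} if $\{z_k:k\ne j\}$ does not block $z_j$. For each exposed $j$, choose a rectangle $R(z_j,\vartheta_j)$ that misses the other entries, and let $\ell_j$ be its long axis. Cover $\domain$ by $O(t^{-2})$ squares of side $t/12$. Their diameter is less than $t/8$. So if $j\ne k$ are exposed and $z_j,z_k$ lie in one square, then $\dist(z_k,\ell_j)>h$. Rescale each square to $[0,1]^2$ and apply Lemma~\ref{lem:CPZ} with $\delta=12h/t=3t/(10\rho)$. It follows that every list has at most $D$ exposed indices, where $D$ is a positive integer that depends only on $t$, $\eps$ and the fixed parameters, and
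\[
D\le C\,t^{-2}\,t^{-3/2-\eps}.
\]

\emph{Step 2: a small family of test sets.} Take a set $G$ of $O(t^{-4})$ grid points such that every point of $\domain$ is within $h/2$ of $G$. For a list $\hat F\in G^{2D}$, define the closed set
\[
J(\hat F)=\{z\in\domain:\dist(R(z,\vartheta),\hat F)\le h/2\text{ for every }\vartheta\}.
\]
These sets do not depend on the stations. Let $X_t$ be the largest $\varphi$-measure of one of them that contains no station, and let $X_t=0$ if there is none. A union bound gives $\Pr(X_t>\eta)\le|G|^{2D}e^{-m\eta}$ for $\eta>0$. Integrating the minimum of this bound and $1$, we get
\begin{equation}\label{eq:EX}
\E X_t\le\frac{1+2D\log|G|}{m}\le\frac Cm\,t^{-7/2-2\eps}.
\end{equation}

\emph{Step 3: $\varphi(V_t)\le2X_t$ for all headings.} Fix the stations and the headings, and assume that $\varphi(V_t)>0$. Draw $z_0,\dots,z_{2D}$ independently from $\varphi$ conditioned on $V_t$. By symmetry and Step 1, the index $0$ is exposed with probability at most $D/(2D+1)<1/2$. By Fubini's theorem, some list $F$ of $2D$ points of $V_t$ blocks a set of $\varphi$-measure at least $\varphi(V_t)/2$.

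Move each entry of $F$ by at most $h/2$ to obtain $\hat F\in G^{2D}$. The set $J(\hat F)$ contains every point of $\domain$ blocked by $F$, so $\varphi(J(\hat F))\ge\varphi(V_t)/2$. Suppose that it contains a station $p_i$. Then some point of $F$ is within $h$ of $R(p_i,\theta_i)$. By \eqref{eq:margin}, robot $i$ reaches that point within time $t$, which contradicts $F\subset V_t$. So $J(\hat F)$ contains no station, and $X_t\ge\varphi(V_t)/2$.

\emph{Step 4: summation over scales.} Put $t_j=2^{-j}t_0$, and let $N\ge0$ be the least index with $t_N\le m^{-2/7}t_0$. By \eqref{eq:turn}, the set $V_t$ is empty once $t$ exceeds a constant. Since $V_t$ decreases with $t$, equation \eqref{eq:layer} and Step 3 give
\[
\WDD(p^{\mathrm{RS}})\le t_N+2\sum_{j=1}^Nt_jX_{t_j}+CX_{t_0}.
\]
By \eqref{eq:EX}, the expectation of the right side is at most
$t_N+Cm^{-1}t_N^{-5/2-2\eps}\le Cm^{-2/7+\eps}$.
\end{proof}

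\begin{remark}
For uniform requests, Theorems~\ref{thm:lower} and~\ref{thm:RS} give
\[
\WoptDD(m)=m^{-2/7+o(1)} .
\]
By Markov's inequality, for each $\eps>0$ the RS algorithm is within a factor $m^\eps$ of the optimum with probability tending to one. The HS algorithm is off by a factor $m^{1/28+o(1)}$. Compared with the cost $\Theta(m^{-1/3})$ of \cite{SF}, giving up control of the headings costs a factor $m^{1/21+o(1)}$. Since Theorem~\ref{thm:RS} holds for every $\varphi$, no distribution of requests has a worse exponent than the uniform one.
\end{remark}

\begin{remark}
The exponent $2$ in \eqref{eq:cusp} is the smallest possible. If Theorem~\ref{thm:nikodym} held with $\|q-z\|^\kappa$ for some $0<\kappa<2$, the proof of Theorem~\ref{thm:lower} would give $\WoptDD(m)\ge m^{-1/(3+1/\kappa)-o(1)}$, contradicting Theorem~\ref{thm:RS}. For the same reason, the exponent $3/2$ in Theorem~\ref{thm:nikodym} cannot be increased.
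\end{remark}

\section{Conclusion}
We have determined, up to factors $m^{o(1)}$, the quality of service that positions alone can guarantee for rare, uniformly distributed requests in a square. It is $m^{-2/7}$ for differential drive robots, and a random placement achieves it while the honeycomb does not. For double integrator robots moving at a fixed positive speed, positions guarantee no polynomial improvement with the size of the network.

The lower bounds are asymptotic. Their constants deteriorate very quickly as $\eps\to0$, and the headings that realize them are finely tuned, so they limit what can be guaranteed and do not describe typical behavior. Several questions remain open. Our construction delays only a fraction $m^{-o(1)}$ of the requests, and we do not know the exponent for the median waiting time. We do not know whether $\WoptDI(m)$ tends to zero at all. We have also not determined the guaranteed cost of the exact $m$-median placement in a dense network, nor found an explicit deterministic placement with exponent $2/7$.

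\end{document}
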